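\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\LL}{\mathcal L}
\newcommand{\Qi}{Q_{\mathrm{in}}}
\newcommand{\Qo}{Q_{\mathrm{out}}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ii}{\mathrm i}

\title{Cached stochastic gradients for non-separable optimization:\\ batch-size-independent step sizes and sharp rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider objectives $\LL(\theta)=F(Y(\theta))$ in which $F$ couples the outputs of all samples. Li and Wu proved local convergence, under a Kurdyka--\L{}ojasiewicz inequality, for a mini-batch method that evaluates the coupling from cached outputs. If each batch holds a fraction $p$ of the data, their theorem needs a step size $\eta=O(p^3)$ and an initial gap $O(p^3)$, and its rate constant is $O(p^5)$. Under weaker assumptions, we show that the same method admits a step size and an initial gap independent of $p$, with a rate constant of the optimal order $p$. The iterates stay in any ball larger than the gradient-flow radius, except with probability exponentially small in $1/\eta$. In the polynomial regime we improve the almost sure rate from $k^{-\gamma+\epsilon}$ to $k^{-\gamma}(\log k)^{O(\eta)}$, and we prove that a logarithmic factor with exponent of order $\eta$ is unavoidable. When the data are instead processed in epochs of $n$ batches, in any order, confinement is certain and this factor disappears. For Lipschitz surrogates, the largest step size that is safe for every order is then of exact order $1/\log^2 n$.
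\end{abstract}

\section{Introduction}

Spectral, contrastive and pairwise losses depend jointly on the outputs of a model at all $N$ training samples. They have the form
\[
\LL(\theta)=F(Y(\theta)),
\]
where the $i$th row of $Y(\theta)$ is the output at sample $i$ and $F$ is not a sum over rows. Restricting $F$ to a mini-batch changes the objective. Li and Wu \cite{LW}, generalizing a construction from SpecNet2 \cite{specnet}, therefore sample rows of the full output gradient $\nabla F(Y)$. This gives the ideal gradient $G$. Computing $G$ requires the outputs at all samples, so the practical method uses a surrogate $H$ built from a cache of earlier outputs.

The main results of \cite{LW} are local. Under a Kurdyka--\L{}ojasiewicz (KL) inequality with exponent $\alpha\in[1/2,1)$, they bound the probability of leaving a ball around the initialization and give convergence rates on the complementary event. For $\alpha>1/2$ the almost sure rate is $k^{-\gamma+\epsilon}$ for every $\epsilon>0$, where $\gamma=1/(2\alpha-1)$. The guarantee for $H$ deteriorates quickly with the batch fraction $p=b/N$. The step size and the initial gap must be $O(p^3)$, and the rate constant is $O(p^5)$; see Remark~\ref{r:compare}. Small batches are the reason for using a cache, and sharper batch-size dependence is listed in \cite{LW} as a direction for further work. In addition, the experiments in \cite{LW} use random reshuffling, which the theorems do not cover.

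More is known for unbiased gradient estimators. Strong growth and the Polyak--\L{}ojasiewicz (PL) inequality give linear convergence with a fixed step \cite{VBS}. Oymak and Soltanolkotabi \cite{OS} confine SGD near its initialization with a supermartingale that adds distance terms to the residual norm. Chatterjee \cite{Cha} shows that gradient descent converges when a PL inequality holds on a ball larger than the resulting bound on the length of the gradient flow, and An and Lu \cite{AL} treat SGD under a related condition. Weissmann et al.\ \cite{WKAD} obtain almost sure rates under gradient domination, with an arbitrarily small loss in the exponent. More recently, Kassing and Kruse \cite{KK} determined the optimal asymptotic linear rate near $C^2$ PL minima, and Galli, Parletta and Paudice \cite{GPP} used higher moments to bound the tails of SGD under interpolation. Reshuffling has been analyzed for finite sums under PL and KL inequalities \cite{FTS,LMQ}. None of these results includes the bias caused by a cache. Blockwise caches do appear in coupled compositional optimization \cite{WY,MSVR}, where the outer function is a sum over blocks. The tracking bounds in \cite{MSVR}, like the one in \cite{LW}, multiply the squared change of the outputs by a factor of order $1/p$.

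We avoid this factor by keeping the cross term between the cache error and the step until the expectation over the batch has been taken. Every term in the change of the Lyapunov function then has mean and second moment of order $p$, and $p$ cancels from the step-size condition. This leads to the following results, all for the unmodified algorithm.

\begin{itemize}
\item For independent batches, the cached method converges with a step size $\eta$ and an initial gap that do not depend on $p$. After $k$ steps it obeys the gradient-flow bound at time $(1-\epsilon)p\eta k$, in moments of order up to a constant times $1/\eta$. For any radius above the gradient-flow radius $R_0$, the exit probability is exponentially small in $1/\eta$ (Theorem~\ref{t:main}). The dependence on $p$, the radius and the order of the exponent are all optimal.
\item The worst-case almost sure rate for $\alpha>1/2$ is $k^{-\gamma}(\log k)^{\Theta(\eta)}$ (Corollary~\ref{c:as} and Theorem~\ref{t:log}). The loss $k^\epsilon$ can thus be removed, but the deterministic rate $O(k^{-\gamma})$ is false in general.
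\item For epochs of $n$ batches in arbitrary order, including random reshuffling, confinement and the rate $O(k^{-\gamma})$ hold on every path (Theorem~\ref{t:epoch}). For Lipschitz surrogates, a step size of order $1/\log^2n$ is sufficient, and this order is necessary (Theorem~\ref{t:cyclic}).
\end{itemize}

Several ingredients come from earlier work. The form of the Lyapunov function and the use of stopped processes are from \cite{LW}. We also use the standard KL length argument \cite{ABS}, a potential in the spirit of \cite{OS}, and higher moments as in \cite{GPP}. Lemma~\ref{l:dyadic} is the dyadic decomposition of Rademacher and Menshov \cite{Rad,Men}. Its linear counterpart, the logarithmic bound for triangular truncation, is familiar from cyclic coordinate descent \cite{SH}.

Section~\ref{s:alg} describes the algorithm. Sections~\ref{s:iid} and~\ref{s:epoch} treat independent batches and epochs. Section~\ref{s:ex} gives the lower bounds, and Section~\ref{s:con} concludes. Proofs are collected in Appendix~\ref{s:proofs}.

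\section{The cached stochastic gradient algorithm}\label{s:alg}

\subsection{Setup.}
Let $\theta\in\R^s$ and $Y(\theta)\in\R^{N\times d}$. We identify output matrices with vectors in $\R^{Nd}$, and we call the $d$ coordinates belonging to one sample a row. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a linear map. Write $J(\theta)$ for the Jacobian of $Y$, and put
\[
g=\nabla F(Y(\theta)),\qquad u=\nabla\LL(\theta)=J(\theta)^\top g .
\]
For $\B\subset\{1,\dots,N\}$, let $P_\B$ be the orthogonal projection onto the rows in $\B$. A subscript $k$ means evaluation at the $k$th iterate.

\subsection{Ideal and surrogate updates.}
A surrogate is a map $h(\tilde Y,Y)$ that approximates $\nabla F(Y)$ using a cache $\tilde Y$. Starting from a deterministic $\theta_0$ and $\tilde Y_0=Y_0$, the method of \cite{LW} is
\begin{equation}\label{e:alg}
\begin{gathered}
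h_k=h(\tilde Y_k,Y_k),\qquad H_k=J_k^\top P_{\B_k}h_k,\qquad \theta_{k+1}=\theta_k-\eta H_k,\\
\tilde Y_{k+1}=P_{\B_k}Y_{k+1}+(I-P_{\B_k})\tilde Y_k .
\end{gathered}
\end{equation}
The cache error $e_k=\tilde Y_k-Y_k$ satisfies
\begin{equation}\label{e:cache}
e_{k+1}=(I-P_{\B_k})\bigl(e_k-(Y_{k+1}-Y_k)\bigr).
\end{equation}
The experiments in \cite{LW} use the fully cached surrogate $h(\tilde Y,Y)=\nabla F(\tilde Y)$. The ideal gradient $G$ is the special case $h(\tilde Y,Y)=\nabla F(Y)$.

\subsection{Sampling rules.}
With \emph{independent batches}, the sets $\B_k$ are independent uniform subsets of size $b$. We then put $p=b/N$ and $\mathcal F_k=\sigma(\B_0,\dots,\B_{k-1})$. Note that $\E P_{\B_k}=pI$.

With \emph{epochs of length $n$}, the sets $\B_{tn},\dots,\B_{tn+n-1}$ partition $\{1,\dots,N\}$ for every $t\ge0$. Their sizes and their order are arbitrary and may depend on the iterates.

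\section{Local convergence analysis for independent batches}\label{s:iid}

Section~\ref{s:ass} lists the assumptions, which remain in force in Section~\ref{s:epoch}. Section~\ref{s:main} passes from one-step estimates to confinement and then to rates.

\subsection{Notation and standing assumptions.}\label{s:ass}
Fix $R>0$, and let $\Qi=B(\theta_0,R)$ and $\Qo=\overline B(\theta_0,2R)$. The map $Y$ is $C^1$ near $\Qo$. The function $F$ is $C^1$ and bounded below by $F^*$ on an open convex set $D\supset Y(\Qo)$. Put $f(\theta)=\LL(\theta)-F^*$, and assume $f_0>0$.

\medskip\noindent\textbf{Assumptions.}
\begin{itemize}
\item (A$_1$) $\|\nabla F\|\le B_0$ on $D$.
\item (A$_2$) $\nabla F$ is $L$-Lipschitz on $D$.
\item (A$_3$) $\|J\|\le B_1$ on $\Qo$.
\item (A$_4$) $J$ is $B_2$-Lipschitz on $\Qo$.
\item (A$_5$) $\|J^\top g\|^2\ge\lambda\|g\|^2$ on $\Qi$, for some $\lambda>0$.
\item (A$_6$) For some $r>0$, we have $\|h(\tilde Y,Y)-\nabla F(Y)\|\le B_3\|\tilde Y-Y\|$ whenever $Y\in Y(\Qi)$ and $\|\tilde Y-Y\|\le r$.
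\item (KL) $\|\nabla\LL\|^2\ge\chi(f)$ on $\Qi$, where $\chi:[0,\infty)\to[0,\infty)$ is convex and $C^1$, vanishes exactly at $0$, and satisfies
\[
R_0:=\int_0^{f_0}\frac{dt}{\sqrt{\chi(t)}}<\infty .
\]
\end{itemize}
Define $y(t)$ for $t\ge0$ by $\int_{y(t)}^{f_0}dz/\chi(z)=t$. Since $\chi(z)=O(z)$ at zero, $y$ is positive and decreases to zero. The quantities $R_0$ and $y(t)$ are the bounds that (KL) gives for the length and the gap of the gradient flow. Replacing $\chi$ on $[f_0,\infty)$ by its tangent at $f_0$ preserves (KL), $R_0$ and $y$. We may therefore assume $0\le\chi'\le\chi'(f_0)$.

\begin{remark}\label{r:power}
The hypotheses of \cite{LW} imply ours. There, A$_3$ and A$_4$ are imposed in Frobenius norms, A$_5$ is the full-rank condition $JJ^\top\succeq\lambda I$, and A$_6$ is a bound on a derivative of $h$. The directional form of A$_5$ is suggested in \cite[Remark 3.2]{LW}. The inequality $\|\nabla F\|\ge c(F-F^*)^\alpha$ of \cite{LW} gives (KL) with $\chi(t)=\lambda c^2t^{2\alpha}$. We call this the \emph{power case}. With $\gamma=1/(2\alpha-1)$, it has
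\[
R_0=\frac{f_0^{1-\alpha}}{\sqrt\lambda\,c\,(1-\alpha)},\qquad
y(t)=\begin{cases}f_0\exp(-\lambda c^2t),&\alpha=1/2,\\ \bigl(f_0^{-1/\gamma}+\lambda c^2t/\gamma\bigr)^{-\gamma},&1/2<\alpha<1.\end{cases}
\]
Our condition also covers minima with no KL exponent below one. An example is $\exp(-1/|x|)$, for which $\chi(t)=t^2\log^4(1/t)$ near zero.
\end{remark}

Fix any $\beta\ge\max\{B_3,\chi'(f_0)/(2B_1^2)\}$, and set
\begin{equation}\label{e:const}
\begin{gathered}
\kappa=\frac{B_1^2}{\lambda}\ge1,\qquad
M=\max\Bigl\{LB_1^2+B_0B_2,\ \frac{B_1(B_0+B_3r)}{R}\Bigr\},\\
\bar M=M+\beta(2B_1^2+rB_2).
\end{gathered}
\end{equation}
None of these constants involves the batch size. For a fixed $\epsilon\in(0,1)$, the step-size condition in this section is
\begin{equation}\label{e:step}
0<\sigma:=\eta\kappa\bar M\le\frac{\epsilon}{200},\qquad\text{and we put}\quad m=\frac{\epsilon}{200\,\sigma}\ge1 .
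\end{equation}
Call a state \emph{admissible} if $\theta\in\Qi$ and $\|e\|<r$. Let $\tau$ be the first index at which the state is not admissible, and let $E=\{\tau=\infty\}$. Define
\[
V=f+\frac\beta2\|e\|^2,\qquad w=\beta B_1\|e\|,\qquad W=\|u\|+w,\qquad
\varphi(t)=\int_0^t\frac{dz}{\sqrt{\chi(\min\{z,f_0\})}} .
\]
The function $\varphi$ is increasing and concave, and $\varphi(f_0)=R_0$.

The ideal gradient needs no cache. For it, all statements and proofs below may be read with $e_k=0$ and $B_3=\beta=0$, omitting the cache estimates and every term that contains $r$.

\subsection{Main theorems and lemmas.}\label{s:main}
All results assume A$_1$--A$_6$ and (KL). In one-step statements, a superscript $+$ marks the next state and $\E$ averages over the current batch. The first two lemmas record elementary bounds.

\begin{lemma}\label{l:basic}
The gradient $\nabla\LL$ is $M$-Lipschitz on $\Qo$, and $\|u\|^2\le2Mf$ on $\Qi$. Moreover,
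\[
\sqrt{\chi(f_0)}\le\sqrt{2Mf_0}\le MR_0 .
\]
If $\Delta>0$, $z_0=f_0$ and $0\le z_{k+1}\le z_k-\Delta\chi(z_k)$ for all $k$, then $z_k\le y(k\Delta)$.
\end{lemma}

\begin{lemma}\label{l:size}
At an admissible state,
\[
\chi(V)\le W^2\le2\bar MV,\qquad \|H\|\le\sqrt\kappa\,W,\qquad \E\|H\|^2\le p\kappa W^2,\qquad \|\E H\|\le pW .
\]
\end{lemma}

The next estimate removes the dependence on the batch size. Both the mean and the second moment of the decrement $X$ carry the factor $p$.

\begin{lemma}\label{l:step}
Let $\sigma\le1$. At an admissible state we have $\theta^+\in\Qo$, and there is a random variable $X$, depending on the batch, such that $V^+\le V-\eta X$ and
\[
\E X\ge(1-33\sigma)\,pW^2,\qquad |X|\le6\sqrt\kappa\,W^2,\qquad \E X^2\le36\,p\kappa W^4 .
\]
\end{lemma}

The stochastic path can be much longer than the gradient flow, so we control its displacement directly. Put
\[
\rho=\sqrt{\|\theta-\theta_0\|^2+(R_0/m)^2},\qquad S=\rho+\frac{\varphi(V)}{1-\epsilon}.
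\]

\begin{lemma}\label{l:mom}
Under \eqref{e:step}, every admissible state satisfies
\begin{align}
\E\,\varphi(V^+)&\le\varphi(V)-(1-\epsilon)p\eta W,\label{e:m1}\\
\E\,(V^+)^m&\le V^m-(1-\epsilon)mp\eta\,V^{m-1}\chi(V),\label{e:m2}\\
\E\,(S^+)^m&\le S^m.\label{e:m3}
\end{align}
\end{lemma}

\begin{theorem}\label{t:main}
Let the batches be independent, of any size $1\le b\le N$, and let $\eta$ satisfy \eqref{e:step}. Then
\begin{equation}\label{e:exit}
\PP(\tau<\infty)\le3\Bigl(\frac{R_0}{(1-\epsilon)R}\Bigr)^m+\Bigl(\frac{2f_0}{\beta r^2}\Bigr)^m ,
\end{equation}
and for every $k\ge0$,
\begin{equation}\label{e:rate}
\bigl(\E[V_k^m\mathbf 1_{\{k<\tau\}}]\bigr)^{1/m}\le y_k:=y\bigl((1-\epsilon)p\eta k\bigr).
\end{equation}
Almost surely on $E$, the parameter path has finite length, $e_k\to0$, and $\theta_k$ converges to a point where $\LL=F^*$.
\end{theorem}

Whenever $R>R_0$, we can choose $\epsilon<1-R_0/R$ and $\beta>2f_0/r^2$. The right side of \eqref{e:exit} is then at most $4\exp(-c_0/\eta)$, with $c_0>0$ independent of $p$. The moment bound also yields an estimate that holds at all times simultaneously.

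\begin{theorem}\label{t:unif}
Under the hypotheses of Theorem~\ref{t:main}, let $\zeta\in(0,1)$. With probability at least $1-\zeta$,
\[
V_k\le y_k\left[\frac3\zeta\Bigl(2+m\log\frac{f_0}{y_k}\Bigr)^2\right]^{1/m}\qquad\text{for all }k<\tau .
\]
\end{theorem}

\begin{corollary}\label{c:as}
In the power case of Theorem~\ref{t:main}, put $C=400\kappa\bar M/\epsilon$. Almost surely on $E$,
\[
f_k+\frac\beta2\|e_k\|^2=
\begin{cases}
O\bigl(k^{C\eta}\exp(-(1-\epsilon)\lambda c^2p\eta k)\bigr),&\alpha=1/2,\\[2pt]
O\bigl(k^{-\gamma}(\log k)^{C\eta}\bigr),&1/2<\alpha<1,
\end{cases}
\]
with random implied constants. Here $C\eta=2/m\le2$.
\end{corollary}

\begin{remark}[Comparison for the cached surrogate]\label{r:compare}
We use the notation of \cite[Section 4]{LW}, write $\beta'$ for the Lyapunov weight there, and keep the constants in the assumptions fixed. The definitions give $\beta'\ge4/p$ and $C_H\ge2B_1^4/p$. The condition $\eta\le p\lambda/(8A_H)$ therefore forces $\eta\le p^3\lambda/(64B_1^4)$. Also $m_H\le p\lambda/4$, and the requirement $f_0<\beta'r^2$ gives $K_\alpha^2\ge4f_0^{2\alpha-1}/p$.

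Hence the rate constant $d_H=m_H\eta/K_\alpha^2$ satisfies $d_Hf_0^{2\alpha-1}=O(p^5)$. The exit bound of \cite[Theorem 4.1]{LW} is at least $16B_1\sqrt{f_0}/(\lambda p^{3/2}R)$, so it is below one only when $f_0=O(p^3)$. In Theorem~\ref{t:main}, the role of $d_H$ is played by $(1-\epsilon)\lambda c^2p\eta$, with $\eta$ independent of $p$. The guaranteed number of passes through the data thus drops by a factor of order $p^{-4}$, and it no longer depends on the batch size.
\end{remark}

\begin{remark}[Comparison for the ideal gradient]
For $G$, the exit bound of \cite[Theorem 3.1]{LW} is at least $\sqrt\kappa\,R_0/R$, however small $\eta$ is. That theorem has a better numerical constant in its step-size condition than \eqref{e:step}, although it uses Frobenius norms. The almost sure rate improves on its whole range of step sizes. Indeed, the proof of Theorem~\ref{t:unif} with $m=1$ needs only the supermartingale property and the expectation bound established in \cite{LW}. It gives $O(k^{-\gamma}\log^2k)$ for both $G$ and $H$ under the hypotheses stated there.
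\end{remark}

\section{Local convergence analysis for arbitrary epochs}\label{s:epoch}

Within an epoch, the conditional expectations used above are not available. We show instead that a whole epoch is a gradient step with small relative error, whatever the order of the samples.

\subsection{Notation and standing assumptions.}
We keep A$_1$--A$_6$, (KL), and the constants $\kappa$ and $M$. The step size can be larger if the surrogate also satisfies the following condition.
\begin{itemize}
\item (A$_7$) For all pairs $(\tilde Y,Y)$ and $(\tilde Y',Y')$ allowed in A$_6$,
\[
\|h(\tilde Y,Y)-h(\tilde Y',Y')\|\le B_4\bigl(\|\tilde Y-\tilde Y'\|+\|Y-Y'\|\bigr).
\]
\end{itemize}
The fully cached surrogate satisfies A$_6$ and A$_7$ with $B_3=B_4=L$, provided that $D$ contains all points within distance $r$ of $Y(\Qi)$.

Let $\Gamma=\lceil\log_2(n+1)\rceil$. Put $L_n=L+2\sqrt n\,B_3$ in general. Under A$_7$, we may instead put $L_n=L+2\Gamma B_4$. For $\epsilon\in(0,1)$, the step-size condition is
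\begin{equation}\label{e:step2}
0<\hat\sigma:=\eta\sqrt\kappa\,\hat M\le\frac\epsilon{100},\qquad
\hat M=\Gamma\Bigl(M+L_nB_1^2+\frac{B_0B_1^2}{r}\Bigr).
\end{equation}
It allows $\eta$ of order $1/\log^2n$ under A$_7$, and of order $1/(\sqrt n\log n)$ under A$_6$ alone. For the ideal gradient it allows order $1/\log n$.

For a finite sequence of vectors, define the quadratic variation
\[
\var(x^0,\dots,x^j)=\max_{0\le l_0<\dots<l_q\le j}\Bigl(\sum_{a<q}\|x^{l_{a+1}}-x^{l_a}\|^2\Bigr)^{1/2}.
\]

\subsection{Main theorems and lemmas.}
The rows used during an epoch are evaluated at different times. The first lemma bounds the effect of combining such rows.

\begin{lemma}\label{l:dyadic}
Let $x^0,\dots,x^j\in\R^{N\times d}$ with $j\le n$. Suppose that, for each $i$, row $i$ of $\bar x$ equals row $i$ of one of these matrices. Then $\|\bar x-x^0\|\le\Gamma\var(x^0,\dots,x^j)$.
\end{lemma}

\begin{lemma}\label{l:epoch}
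Assume \eqref{e:step2}. Let an epoch start at a state $(\theta,e)$, put $v=2\eta B_1\|g\|$, and suppose that
\[
\overline B(\theta,v)\subset\Qi,\qquad \|e\|\le4\Gamma B_1v .
\]
Then all states of the epoch, including the final state $(\theta^+,e^+)$, are admissible and have their parameters in $\overline B(\theta,v)$. With $v^+=2\eta B_1\|g^+\|$,
\[
\|\theta^+-\theta+\eta u\|\le13\,\hat\sigma\,\eta\|u\|,\qquad \|e^+\|\le4\Gamma B_1v^+ .
\]
\end{lemma}

\begin{theorem}\label{t:epoch}
Assume \eqref{e:step2} and $R_0<(1-\epsilon)R$. For every sequence of epochs of length $n$, we have $\tau=\infty$ and
\[
\|\theta_k-\theta_0\|\le\frac{R_0}{1-\epsilon},\qquad
f_k\le(1+\epsilon)\,y\bigl((1-\epsilon)\eta\lfloor k/n\rfloor\bigr)\qquad(k\ge0).
\]
The parameter path has finite length and converges to a point where $\LL=F^*$. In the power case, convergence is linear for $\alpha=1/2$, and $f_k=O(k^{-\gamma})$ with a deterministic constant for $\alpha>1/2$.
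\end{theorem}

\section{Examples and lower bounds}\label{s:ex}

In the three examples below, $Y$ is an invertible linear map and $F^*=0$. Each satisfies the structural assumptions of \cite{LW} as well as ours. The iterations are defined on the whole space.

\subsection{Example 1: The radius and the dependence on the batch size.}
Let $d=1$, $Y(\theta)=\theta$, $q=1/(1-\alpha)$ and $F(Y)=|x|^q/q$, where $x$ is the first coordinate and $x_0\in(0,1]$. The cache stays exact. The power case holds with equality, with $\lambda=1$ and $c=q^\alpha$, and $R_0=x_0$. The coordinate $x$ takes a gradient step whenever row $1$ is drawn and otherwise stays fixed.

For $\eta<1$ it decreases to zero almost surely, so the iterates leave every ball of radius $R<R_0$. For any step size, $\E f_k\ge(1-p)^kf_0$, so the linear rate constant cannot be of larger order than $p$. If $q=2$, convergence fails for $\eta\ge2$. If $q>2$ and $\eta<1$, each draw of row $1$ increases $x^{2-q}$ by $(q-2)\eta+o(1)$, and the law of large numbers gives $f_k/y(p\eta k)\to1$ almost surely. The time scale in \eqref{e:rate} is therefore exact up to the factor $1-\epsilon$.

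\subsection{Example 2: The logarithmic factor in the almost sure rate.}
Let $d=1$, $N\ge3$, $q=1/(1-\alpha)$ and $a_j=2^{-jq/2}/4$. Let $\phi$ be the even function with $\phi(0)=0$ and
\[
\phi'(x)=x^{q-1}+\sum_{j\ge1}\bigl(a_j-|x-2^{-j}|\bigr)_+\qquad(x\ge0).
\]
Write $\theta=(x,z_1,z_2,\theta')$ with $\theta'\in\R^{N-3}$, and denote the rows of $Y$ by $Y^{(i)}$. Set
\begin{equation}\label{e:ex2}
\begin{aligned}
Y(\theta)&=(z_1,\ 2z_1+z_2,\ x+2z_1+z_2,\ \theta'),\\
F(Y)&=\tfrac12\bigl(Y^{(1)}-Y^{(2)}\bigr)^2+\tfrac12\bigl(Y^{(2)}\bigr)^2+\phi\bigl(Y^{(3)}-Y^{(2)}\bigr).
\end{aligned}
\end{equation}
The function $\phi$ has one short steep stretch at each dyadic scale, and crossing it displaces $(z_1,z_2)$. Because the rows are coupled, repeated draws of row $1$ then amplify this displacement.

\begin{theorem}\label{t:log}
For $R=1$ and $\|\theta_0\|\le1$, problem \eqref{e:ex2} satisfies A$_1$--A$_5$ and the power case of (KL), with constants depending only on $\alpha$. Run the ideal gradient with independent batches, $b\le N/2$ and $0<\eta\le1/4$.
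\begin{enumerate}
\item[(a)] If $\alpha>1/2$ and $\theta_0=(x_0,0,\dots,0)$ with $0<x_0\le1$, then
\[
\limsup_{k\to\infty}\frac{k^\gamma f_k}{(\log k)^{\eta/2}}=\infty\qquad\text{almost surely.}
\]
\item[(b)] If $\alpha\ge1/2$ and $\theta_0=(0,\delta,-2\delta,0,\dots,0)$ with $0<\delta\le1/3$, then
\[
\PP(\tau<\infty)\ge\tfrac1{12}\,(f_0/2)^{3/(2\eta)} .
\]
\end{enumerate}
\end{theorem}

For small $x_0$ and $\eta$, Theorem~\ref{t:main} shows that $E$ has probability close to one. Part (a) then shows that the exponent of $\log k$ in Corollary~\ref{c:as} has the correct order. In part (b), the bound \eqref{e:exit} with $\epsilon=1/2$ is $3(2R_0)^m$. Hence $\log\PP(\tau<\infty)$ is of exact order $\eta^{-1}\log f_0$ for small $f_0$ and $\eta$, uniformly in $b\le N/2$. By Theorem~\ref{t:epoch}, reshuffling with a small enough step size removes both effects on the same problem.

\subsection{Example 3: The step-size threshold for cyclic order.}
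Let $N=n$ and $d=2$, and identify $\R^{n\times2}$ with $\mathbb C^n$. Let $\Sigma$ be the lower shift, so that $(\Sigma z)_j=z_{j-1}$ with $z_0=0$. Define
\begin{equation}\label{e:ex3}
\begin{gathered}
T=\frac1{2\pi}\sum_{l=1}^{n-1}\frac{\Sigma^l}{l},\qquad K=I+\ii(T-T^\top),\qquad
Z=-\frac18\Sigma(I-\ii T),\qquad A=I+Z+Z^*,\\
Y(\theta)=K^{1/2}\theta,\qquad F(Y)=\tfrac12Y^*AY .
\end{gathered}
\end{equation}
For $\delta\in(0,1]$, choose $\theta_0$ so that $g_0=\delta n^{-1/2}(1,\dots,1)$.

\begin{theorem}\label{t:cyclic}
The matrices $K$ and $A$ are Hermitian with spectra in $[1/2,3/2]$. With $R=r=1$ and the fully cached surrogate, problem \eqref{e:ex3} satisfies A$_1$--A$_7$ and the power case with $\alpha=1/2$. The constants are absolute, and $R_0\le3\delta$. For each $\delta$ there is $n_0$ such that, if
\[
n\ge n_0\qquad\text{and}\qquad\eta\ge\frac{256\pi^2}{\log^2n},
\]
then the iteration with batches $\{1\},\dots,\{n\}$ leaves $\Qi$ during its first epoch.
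\end{theorem}

The order $1/\log^2n$ in \eqref{e:step2} therefore cannot be improved, even for well-conditioned quadratic problems. For small $\delta$, independent batches of size one tolerate a step size independent of $n$ on the same problems.

\section{Conclusion}\label{s:con}
With independent batches, the cached method has the same dependence on the batch size as the ideal gradient. It is confined at the gradient-flow radius with exponentially high probability. Over the surrogates allowed by A$_6$, the worst-case almost sure rate in the polynomial regime is $k^{-\gamma}(\log k)^{\Theta(\eta)}$. Processing the data in epochs removes both the failure probability and the logarithm. For Lipschitz surrogates, the worst order then reduces the admissible step size by a factor of order $\log^2n$.

We have not optimized the numerical constants or the dependence on $\kappa$. We also do not know whether the factor $\sqrt n$ is needed when only A$_6$ holds. Finally, the function in Example 2 has a Lipschitz gradient but is not analytic, so the logarithmic factor might be absent for analytic objectives.

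\appendix
\section{Proofs and Detailed Derivations}\label{s:proofs}
We use three classical facts.
\begin{itemize}
\item \emph{The maximal inequality} \cite{Dur}. A nonnegative supermartingale $(U_k)$ satisfies $\PP(U_k\ge a\text{ for some }k\ge k_0)\le\E U_{k_0}/a$ for $a>0$.
\item \emph{L\'evy's Borel--Cantelli lemma} \cite{Dur}. If $(\mathcal G_j)$ is a filtration, $\mathcal A_j\in\mathcal G_{j+1}$, and $\sum_j\PP(\mathcal A_j\mid\mathcal G_j)=\infty$ almost surely, then almost surely infinitely many $\mathcal A_j$ occur.
\item \emph{Hilbert's inequality} \cite{MV}. Every finite square matrix with entries $1/(j-l)$ off the diagonal and $0$ on the diagonal has norm at most $\pi$.
\end{itemize}
Each stopped iterate takes finitely many values, so integrability is automatic.

\subsection{Proof of Lemma~\ref{l:basic}.}
By A$_1$--A$_4$, the map $J^\top g$ is Lipschitz on $\Qo$ with constant $LB_1^2+B_0B_2\le M$. If $\theta\in\Qi$, then $\|u\|/M\le B_0B_1/M\le R$, so $\theta-u/M\in\Qo$. Hence
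\[
0\le f(\theta-u/M)\le f(\theta)-\frac{\|u\|^2}{2M}.
\]
At $\theta_0$, this and (KL) give $\chi(f_0)\le2Mf_0$. By convexity, $\chi(t)\le2Mt$ on $[0,f_0]$. Integration gives $R_0\ge\sqrt{2f_0/M}$.

For the last claim we may assume $z_k>0$. Since $\chi$ is nondecreasing,
\[
\int_{z_{j+1}}^{z_j}\frac{dz}{\chi(z)}\ge\frac{z_j-z_{j+1}}{\chi(z_j)}\ge\Delta\qquad(j<k).
\]
Summing over $j$ gives $z_k\le y(k\Delta)$.\qed

\subsection{Proof of Lemma~\ref{l:size}.}
Since $\chi'\le\chi'(f_0)\le2\beta B_1^2$, we have
\[
\chi(V)\le\chi(f)+\beta^2B_1^2\|e\|^2\le\|u\|^2+w^2\le W^2 .
\]
Lemma~\ref{l:basic} and Cauchy--Schwarz give
\[
W\le\sqrt{2M}\sqrt f+\sqrt{2\beta B_1^2}\sqrt{\beta\|e\|^2/2}\le\sqrt{2\bar MV}.
\]
By A$_5$, A$_6$ and $\beta\ge B_3$,
\[
B_1\|h-g\|\le w,\qquad B_1\|h\|\le\sqrt\kappa\,\|u\|+w\le\sqrt\kappa\,W .
\]
The remaining claims follow from $\|H\|\le B_1\|P_\B h\|$, $\E\|P_\B h\|^2=p\|h\|^2$ and $\E H=p\,(u+J^\top(h-g))$.\qed

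\subsection{Proof of Lemma~\ref{l:step}.}
We have $\eta\|H\|\le\eta B_1(B_0+B_3r)\le\eta MR\le R$. The segment from $\theta$ to $\theta^+$ therefore lies in $\Qo$. Put $\delta Y=Y^+-Y$. Then
\begin{gather*}
f^+\le f-\eta\langle u,H\rangle+\tfrac12M\eta^2\|H\|^2,\\
\|\delta Y\|\le\eta B_1\|H\|,\qquad \|\delta Y+\eta JH\|\le\tfrac12B_2\eta^2\|H\|^2 .
\end{gather*}
By \eqref{e:cache} and the inequality $\|a-a'\|^2\ge\frac12\|a\|^2-\|a'\|^2$,
\begin{align*}
\|e^+\|^2&=\|e-\delta Y\|^2-\|P_\B(e-\delta Y)\|^2\\
&\le\|e\|^2-2\langle e,\delta Y\rangle+2\|\delta Y\|^2-\tfrac12\|P_\B e\|^2\\
&\le\|e\|^2+2\eta\langle J^\top e,H\rangle+(2B_1^2+rB_2)\eta^2\|H\|^2-\tfrac12\|P_\B e\|^2 .
\end{align*}
Multiply by $\beta/2$ and add the bound for $f^+$. This gives
\begin{equation}\label{e:V}
V^+\le V-\eta X_1+\eta X_2-\frac\beta4\|P_\B e\|^2,
\end{equation}
where $X_1=\langle u-\beta J^\top e,H\rangle$ and $X_2=\frac12\bar M\eta\|H\|^2$.

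We retain only as much of the last term in \eqref{e:V} as is needed to cancel the bias. Define
\[
X_3=\begin{cases}4Ww\,\|P_\B e\|^2/\|e\|^2,&w>8\sigma W,\\ 0,&w\le8\sigma W.\end{cases}
\]
In the first case, the inequality $\sigma\ge2\eta\beta B_1^2$ gives
\[
\eta X_3=4\eta\beta^2B_1^2\,\frac Ww\,\|P_\B e\|^2\le\frac\beta4\|P_\B e\|^2 .
\]
Thus $V^+\le V-\eta X$ in both cases, with $X=X_1-X_2+X_3$.

The vectors $\beta J^\top e$ and $J^\top(h-g)$ have norm at most $w$. Hence
\begin{align*}
\E X_1&=p\,\langle u-\beta J^\top e,\ u+J^\top(h-g)\rangle\\
&\ge p\,(\|u\|^2-2\|u\|w-w^2)=p\,(W^2-4Ww+2w^2).
\end{align*}
In the first case $\E X_3=4pWw$, and in the second $4Ww\le32\sigma W^2$. So $\E(X_1+X_3)\ge(1-32\sigma)pW^2$. Since $\E X_2\le\frac12\sigma pW^2$, the bound on $\E X$ follows.

Finally, $|X_1|\le W\|H\|$ and $X_2\le\frac12\bar M\eta\sqrt\kappa\,W\|H\|\le W\|H\|$. Also $0\le X_3\le4W^2$ and $\E X_3^2\le4W^2\,\E X_3\le16pW^4$. The other two bounds now follow from $|X|\le2W\|H\|+X_3$, Lemma~\ref{l:size} and Minkowski's inequality.\qed

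\subsection{Proof of Lemma~\ref{l:mom}.}
If $V=0$, then $W=0$, $H=0$ and $e=0$, so the state does not change. Assume $V>0$. By Lemma~\ref{l:size}, $W>0$ and
\begin{equation}\label{e:phiW}
\varphi'(V)W\ge1 .
\end{equation}
Concavity and Lemma~\ref{l:step} give $\varphi(V^+)\le\varphi(V)-\eta\varphi'(V)X$. Taking expectations and using \eqref{e:phiW} proves \eqref{e:m1}.

We use the following observation twice. Suppose that $U>0$ is a constant, $0\le U^+\le U(1+\xi)$, and $m|\xi|\le1$. Since $(1+\xi)^m\le\exp(m\xi)\le1+m\xi+m^2\xi^2$,
\begin{equation}\label{e:exp}
\E(U^+)^m\le U^m\bigl(1+m(\E\xi+m\E\xi^2)\bigr).
\end{equation}

First take $U=V$ and $\xi=-\eta X/V$. From $W^2\le2\bar MV$ we obtain $m|\xi|\le12m\sigma\le1$ and
\[
\E\xi+m\E\xi^2\le-(1-33\sigma-72m\sigma)\frac{p\eta W^2}{V}\le-(1-\epsilon)\frac{p\eta\,\chi(V)}{V}.
\]
The last step uses $m\ge1$ and $m\sigma=\epsilon/200$. This proves \eqref{e:m2}.

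For \eqref{e:m3}, put $\Lambda=\varphi'(V)W^2/(1-\epsilon)$. We have
\begin{equation}\label{e:Lam}
W\le(1-\epsilon)\Lambda,\qquad \frac{W^2}{\rho}\le mM\Lambda,\qquad \Lambda\le2\bar MS .
\end{equation}
The first bound is \eqref{e:phiW}. The second follows from Lemma~\ref{l:basic}, because $1/\varphi'(V)\le\sqrt{\chi(f_0)}\le MR_0\le mM\rho$. The third follows from $W^2\le2\bar MV$ and $V\varphi'(V)\le\varphi(V)$.

Since $\rho^+\le\rho+((\rho^+)^2-\rho^2)/(2\rho)$, we get $S^+\le S+\eta\Xi$, where
\[
\Xi=-\frac{\langle\theta-\theta_0,H\rangle}{\rho}+\frac{\eta\|H\|^2}{2\rho}-\frac{\Lambda X}{W^2}.
\]
Now use $\|\theta-\theta_0\|\le\rho$, Lemmas~\ref{l:size} and~\ref{l:step}, and \eqref{e:Lam}. They give
\begin{gather*}
\E\Xi\le p\Lambda\Bigl((1-\epsilon)+\frac{m\sigma}2-(1-33\sigma)\Bigr),\\
|\Xi|\le\Lambda\Bigl(\Bigl(1+\frac{m\sigma}2\Bigr)\frac{\|H\|}{W}+\frac{|X|}{W^2}\Bigr).
\end{gather*}
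The second estimate implies $|\Xi|\le8\sqrt\kappa\,\Lambda$ and $\E\Xi^2\le64p\kappa\Lambda^2$. For $\xi=\eta\Xi/S$, it follows that $m|\xi|\le16m\sigma\le1$ and
\[
\E\xi+m\E\xi^2\le\frac{p\eta\Lambda}{S}\Bigl(-\epsilon+33\sigma+\frac{m\sigma}2+128m\sigma\Bigr)\le0 .
\]
Apply \eqref{e:exp} with $U=S$.\qed

\subsection{Proof of Theorem~\ref{t:main}.}
By Lemma~\ref{l:mom}, $S_{k\wedge\tau}^m$ and $V_{k\wedge\tau}^m$ are nonnegative supermartingales. They are defined at a finite exit because $\theta_\tau\in\Qo$. Initially $V_0=f_0$ and
\[
S_0^m\le\Bigl(1+\frac1m\Bigr)^m\Bigl(\frac{R_0}{1-\epsilon}\Bigr)^m\le3\Bigl(\frac{R_0}{1-\epsilon}\Bigr)^m .
\]
If $\tau<\infty$, then $S_\tau\ge R$ or $V_\tau\ge\beta r^2/2$. The maximal inequality gives \eqref{e:exit}.

Put $U_k=V_k^m\mathbf 1_{\{k<\tau\}}$, $\Delta=(1-\epsilon)p\eta$ and $\psi(x)=x^{1-1/m}\chi(x^{1/m})$, with $\psi(0)=0$. By \eqref{e:m2},
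\begin{equation}\label{e:killed}
\E[U_{k+1}\mid\mathcal F_k]\le U_k-m\Delta\,\psi(U_k).
\end{equation}
With $t=x^{1/m}$, we have $\psi'(x)=(1-1/m)\chi(t)/t+\chi'(t)/m$. Both terms are nondecreasing, so $\psi$ is convex. Let $z_k=(\E U_k)^{1/m}$. If $z_k>0$, Jensen's inequality gives
\[
0\le z_{k+1}^m\le z_k^m\Bigl(1-m\Delta\frac{\chi(z_k)}{z_k}\Bigr).
\]
Bernoulli's inequality then gives $z_{k+1}\le z_k-\Delta\chi(z_k)$. This also holds when $z_k=0$. Lemma~\ref{l:basic} yields \eqref{e:rate}.

Summing \eqref{e:m1} gives
\[
(1-\epsilon)p\eta\,\E\sum_{k<\tau}W_k\le R_0 .
\]
Hence $\sum_kW_k<\infty$ almost surely on $E$. Since $\|\theta_{k+1}-\theta_k\|\le\eta\sqrt\kappa\,W_k$, the path has finite length. Since $\chi(V_k)\le W_k^2\to0$, we have $V_k\to0$. Continuity of $\LL$ completes the proof.\qed

\subsection{Proofs of Theorem~\ref{t:unif} and Corollary~\ref{c:as}.}
By \eqref{e:killed} and \eqref{e:rate}, $U_k$ is a nonnegative supermartingale with $\E U_k\le y_k^m$. Put $j(k)=\lfloor m\log(f_0/y_k)\rfloor\ge0$. For each value $j$ of this function, let $k_j$ be the first index where it is attained. The maximal inequality gives
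\[
\PP\Bigl(U_k\ge\frac{(j+2)^2}{\zeta}\,y_{k_j}^m\text{ for some }k\ge k_j\Bigr)\le\frac{\zeta}{(j+2)^2}.
\]
These probabilities sum to less than $\zeta$. If $j(k)=j$, then $k\ge k_j$ and $y_{k_j}^m\le3y_k^m$. Outside the union of the events above, it follows that $U_k\le3\zeta^{-1}(j(k)+2)^2y_k^m$ for all $k$. This proves the theorem.

Almost every path in $E$ satisfies this bound for some $\zeta\in\{1/2,1/3,\dots\}$. In the power case, $\log(f_0/y_k)$ is $O(k)$ if $\alpha=1/2$ and $O(\log k)$ if $\alpha>1/2$. The corollary follows from the formulas in Remark~\ref{r:power}.\qed

\subsection{Proof of Lemma~\ref{l:dyadic}.}
Suppose that row $i$ of $\bar x$ is taken from $x^{l(i)}$. For $0\le a\le\Gamma$, let $\bar x_a$ take row $i$ from the matrix with index $2^a\lfloor l(i)/2^a\rfloor$. Then $\bar x_0=\bar x$. Also $\bar x_\Gamma=x^0$, because $l(i)\le n<2^\Gamma$.

Each row of $\bar x_a-\bar x_{a+1}$ is either zero or the corresponding row of $x^{(2\nu+1)2^a}-x^{2\nu2^a}$, for some $\nu\ge0$ with $(2\nu+1)2^a\le j$. These index intervals are disjoint for different $\nu$. Therefore
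\[
\|\bar x_a-\bar x_{a+1}\|^2\le\sum_\nu\bigl\|x^{(2\nu+1)2^a}-x^{2\nu2^a}\bigr\|^2\le\var(x^0,\dots,x^j)^2 .
\]
The triangle inequality over $a=0,\dots,\Gamma-1$ finishes the proof.\qed

\subsection{Proof of Lemma~\ref{l:epoch}.}
Use superscripts $0,\dots,n$ for the states of the epoch, and let $\B^0,\dots,\B^{n-1}$ be its batches. Quantities without a superscript refer to the initial state. Let $\Pi_l$ project onto the rows in $\B^0\cup\dots\cup\B^{l-1}$. We prove by induction that
\begin{equation}\label{e:ind}
\var(\theta^0,\dots,\theta^j)\le v\qquad(0\le j\le n).
\end{equation}
The case $j=0$ is trivial. Assume \eqref{e:ind} for some $j\le n$. Then $\theta^0,\dots,\theta^j\in\overline B(\theta,v)\subset\Qi$, and $\var(Y^0,\dots,Y^j)\le B_1v$.

\emph{The cache.} Let $\bar Y$ take its rows in $\B^l$ from $Y^{l+1}$ for $l<j$, and its other rows from $Y^0$. Lemma~\ref{l:dyadic} gives $\|\bar Y-Y^0\|\le\Gamma B_1v$. For $l\le j$,
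\[
\tilde Y^l=\tilde Y^0+\Pi_l(\bar Y-\tilde Y^0),\qquad
e^l=(I-\Pi_l)e+\Pi_l(\bar Y-Y^0)+Y^0-Y^l .
\]
Consequently,
\begin{equation}\label{e:el}
\|e^l\|\le\|(I-\Pi_l)e\|+2\Gamma B_1v\le6\Gamma B_1v\le12\eta\hat Mr<r ,
\end{equation}
and the states $0,\dots,j$ are admissible. Increments of the cache over disjoint time intervals occupy disjoint rows. Hence
\begin{equation}\label{e:vc}
\var(\tilde Y^0,\dots,\tilde Y^j)\le\|\bar Y-\tilde Y^0\|\le5\Gamma B_1v .
\end{equation}

\emph{The gradient rows.} Now suppose $j<n$. Let $\bar h$, $\bar g$ and $\bar J$ take their rows in $\B^l$ from $h^l$, $g^l$ and $J^l$ for $l\le j$, and their other rows from $h^0$, $g^0$ and $J^0$. By A$_6$, \eqref{e:el} and Lemma~\ref{l:dyadic},
\[
\|\bar h-g\|\le\|\bar h-\bar g\|+\|\bar g-g\|\le(6\sqrt n\,B_3+L)\,\Gamma B_1v .
\]
Under A$_7$, we can instead use $h(Y^0,Y^0)=g$, \eqref{e:vc} and Lemma~\ref{l:dyadic} to get
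\[
\|\bar h-g\|\le\|h^0-g\|+\Gamma\var(h^0,\dots,h^j)\le\bigl(4\Gamma+\Gamma(5\Gamma+1)\bigr)B_4B_1v\le10\Gamma^2B_4B_1v .
\]
For either choice of $L_n$, it follows that
\begin{equation}\label{e:hbar}
\|\bar h-g\|\le5L_n\Gamma B_1v\le10\eta\hat M\|g\| .
\end{equation}
Apply Lemma~\ref{l:dyadic} to $J^0\omega,\dots,J^j\omega$ for each unit vector $\omega\in\R^s$. This gives
\begin{equation}\label{e:Jbar}
\|\bar J-J\|\le\Gamma B_2v\le2\eta\hat MB_1 .
\end{equation}

\emph{The induction step.} For $l<l'\le j+1$,
\[
\theta^{l'}-\theta^l=-\eta\bar J^\top(\Pi_{l'}-\Pi_l)\bar h .
\]
The projections belonging to disjoint time intervals are mutually orthogonal. Since $\eta\hat M\le1/100$,
\[
\var(\theta^0,\dots,\theta^{j+1})\le\eta\|\bar J\|\|\bar h\|\le1.02\cdot1.1\cdot\eta B_1\|g\|\le v .
\]
This proves \eqref{e:ind}.

\emph{The final state.} With $j=n-1$ we have $\theta^+-\theta=-\eta\bar J^\top\bar h$. By \eqref{e:hbar}, \eqref{e:Jbar} and A$_5$,
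\[
\|\bar J^\top\bar h-u\|\le\|\bar J\|\|\bar h-g\|+\|\bar J-J\|\|g\|\le13\eta\hat MB_1\|g\|\le13\hat\sigma\|u\| .
\]
Also $\|g^+\|\ge\|g\|-LB_1v\ge\|g\|/2$, so $v\le2v^+$. Since $\Pi_n=I$, the first inequality in \eqref{e:el} gives $\|e^+\|\le2\Gamma B_1v\le4\Gamma B_1v^+$.\qed

\subsection{Proof of Theorem~\ref{t:epoch}.}
Put $C_1=(1+13\hat\sigma)/(1-14\hat\sigma)$. Then
\[
C_1+2\hat\sigma\le\frac{1+15\hat\sigma}{1-14\hat\sigma}\le\frac1{1-29\hat\sigma}\le\frac1{1-\epsilon}.
\]
We show that at the start of every epoch,
\begin{equation}\label{e:inv}
f\le f_0,\qquad \|\theta-\theta_0\|\le C_1\bigl(R_0-\varphi(f)\bigr),\qquad \|e\|\le4\Gamma B_1v .
\end{equation}
This holds initially. Suppose that it holds for some epoch. Then $\theta\in\Qi$, and A$_5$ and Lemma~\ref{l:basic} give
\[
v\le2\eta\sqrt\kappa\,\|u\|\le2\eta\sqrt\kappa\,MR_0\le2\hat\sigma R_0 .
\]
Thus $\overline B(\theta,v)\subset\overline B(\theta_0,R_0/(1-\epsilon))\subset\Qi$, and Lemma~\ref{l:epoch} applies. Using $\eta M\le\hat\sigma\le1/100$, we obtain
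\begin{equation}\label{e:desc}
\begin{aligned}
f^+&\le f-(1-13\hat\sigma)\eta\|u\|^2+\tfrac12M\eta^2(1+13\hat\sigma)^2\|u\|^2\\
&\le f-(1-14\hat\sigma)\eta\|u\|^2 .
\end{aligned}
\end{equation}
If $f>0$, concavity and (KL) give
\begin{equation}\label{e:len}
\varphi(f)-\varphi(f^+)\ge(1-14\hat\sigma)\eta\|u\|\ge\|\theta^+-\theta\|/C_1 .
\end{equation}
If $f=0$, then $u=0$ and \eqref{e:len} is trivial. Together with Lemma~\ref{l:epoch}, this proves \eqref{e:inv} for the next epoch. Hence $\tau=\infty$, and the bound on $\|\theta_k-\theta_0\|$ holds.

By \eqref{e:desc}, (KL) and Lemma~\ref{l:basic}, $f_{tn}\le y((1-\epsilon)\eta t)$. Inside an epoch that starts with gap $f$, the gap is at most
\[
f+\|u\|v+\tfrac12Mv^2\le(1+2\hat\sigma)^2f\le(1+\epsilon)f .
\]
This proves the rate. The path length within an epoch is at most $2nv\le4n\eta\sqrt\kappa\,\|u\|$, which is summable over epochs by \eqref{e:len}. The iterates therefore converge, and their limit has zero gap.\qed

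\subsection{Proof of Theorem~\ref{t:log}.}
\emph{The assumptions.} The $j$th summand in $\phi'$ is a tent supported in $[\frac342^{-j},\frac542^{-j}]$. These intervals are disjoint, so the sum is $1$-Lipschitz, and $\phi'$ is Lipschitz on bounded sets. The $j$th tent has area $a_j^2=2^{-jq}/16$. Summing a geometric series gives $\phi(x)\le C_q|x|^q$, and hence
\[
|\phi'(x)|\ge|x|^{q-1}\ge(\phi(x)/C_q)^\alpha .
\]
On bounded sets, $t\mapsto t^2/2$ also satisfies a gradient inequality with exponent $\alpha$. In the linear coordinates $(Y^{(1)}-Y^{(2)},Y^{(2)},Y^{(3)}-Y^{(2)})$, the function $F$ is a sum of three such functions of one variable. Subadditivity of $t^\alpha$ therefore gives $\|\nabla F\|\ge cF^\alpha$ on the ball $D=B(0,4\|J\|)$, which contains $Y(\Qo)$. The Jacobian is the direct sum of a fixed invertible $3\times3$ matrix and an identity. All constants thus depend only on $\alpha$.

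\emph{The dynamics.} In the coordinates $(x,z_1,z_2)$, the first three rows of $J$ are $(0,1,0)$, $(0,2,1)$ and $(1,2,1)$. The output gradient vanishes outside these rows, and
\[
g^{(1)}=-z_1-z_2,\qquad g^{(3)}=\phi'(x),\qquad f\ge\tfrac12\bigl(g^{(1)}\bigr)^2 .
\]
Call $\B\cap\{1,2,3\}$ the type of a batch, and call the batch active if its type is nonempty. The update has the following properties.
\begin{itemize}
\item An inactive batch leaves $\theta$ unchanged.
\item A batch containing $3$ replaces $x$ by $x-\eta\phi'(x)$. Other batches leave $x$ unchanged.
\item A batch of type $\{1\}$ changes only $z_1$, and it multiplies $g^{(1)}$ by $1+\eta$.
\item A batch of type $\{3\}$ adds $3\eta\phi'(x)$ to $g^{(1)}$.
\end{itemize}
A given singleton type has probability $p\frac{(N-b)(N-b-1)}{(N-1)(N-2)}\ge p/4$, while a batch is active with probability at most $3p$. The types of successive active batches are thus independent, and each singleton has probability at least $1/12$. We also use $\log(1+\eta)\ge7\eta/8$ and $\log12<5/2$.

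\emph{Part (a).} Here $q>2$. Let $x^{(\nu)}$ be the value of $x$ after $\nu$ batches containing $3$. This sequence is deterministic. On $(0,1]$ we have $0<\phi'(x)\le4x/3$, and $\phi'(x)=O(x^{q/2})=o(x)$ as $x\to0$. Hence $x^{(\nu)}$ is positive and decreases to zero, with $x^{(\nu+1)}/x^{(\nu)}\to1$.

Let $\nu_j$ be the first index with $x^{(\nu_j)}\le2^{-j}$. From now on $j$ is large, and $c_1,c_2,c_3$ are positive constants independent of $j$. The preceding term of the sequence lies in $(2^{-j},\frac322^{-j}]$. Since $q-1>q/2$, the step from that term has length at most $\eta((\frac322^{-j})^{q-1}+a_j)\le a_j/2$. Therefore
\begin{equation}\label{e:hit}
2^{-j}-a_j/2\le x^{(\nu_j)}\le2^{-j},\qquad \phi'(x^{(\nu_j)})\ge a_j/2 .
\end{equation}
Between the indices $\nu_{j-1}$ and $\nu_j$, the sequence crosses $[\frac542^{-j},\frac322^{-j}]$, where all tents vanish. It enters this interval above $\frac{11}82^{-j}$, because consecutive ratios tend to one. Its steps inside the interval are at most $\eta(\frac322^{-j})^{q-1}$. On the other hand, each of the first $\nu_j$ steps has length at least $\eta2^{-j(q-1)}$, and their total length is at most one. Thus
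\begin{equation}\label{e:nu}
\nu_j-\nu_{j-1}\ge c_12^{j(q-2)},\qquad \nu_j\le2^{j(q-1)}/\eta .
\end{equation}

Let $T_j$ be the iteration index just after the $\nu_j$th batch containing $3$. It is an almost surely finite stopping time, $T_j\ge\nu_j$, and $T_j/\nu_j\to1/p$ almost surely. Put $l_j=\lfloor\log_{12}j\rfloor$, and define an event $\mathcal A_j$ according to the state at time $T_j$.
\begin{itemize}
\item If $|g^{(1)}|\ge\frac34\eta a_j$, require the next $l_j$ active batches to have type $\{1\}$.
\item Otherwise, require the next active batch to have type $\{3\}$ and the following $l_j$ active batches to have type $\{1\}$.
\end{itemize}
In the second case, \eqref{e:hit} shows that the batch of type $\{3\}$ raises $g^{(1)}$ to at least $\frac34\eta a_j$. On $\mathcal A_j$, let $k_j$ be the iteration index at which the prescribed pattern ends. In both cases,
\begin{equation}\label{e:big}
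f_{k_j}\ge\tfrac12\bigl(\tfrac34\eta a_j\bigr)^2(1+\eta)^{2l_j}\ge c_2\,2^{-jq}j^{\omega},\qquad
\omega=\frac{2\log(1+\eta)}{\log12}>\frac\eta2 .
\end{equation}

By \eqref{e:nu}, $\nu_{j+1}-\nu_j\ge l_j+1$. Every batch containing $3$ is active, so $\mathcal A_j\in\mathcal F_{T_{j+1}}$ and $k_j\le T_{j+1}$. Moreover,
\[
\PP(\mathcal A_j\mid\mathcal F_{T_j})\ge12^{-l_j-1}\ge\frac1{12j}.
\]
By L\'evy's lemma, infinitely many $\mathcal A_j$ occur almost surely. For these $j$, the bounds \eqref{e:nu} and the identity $\gamma=q/(q-2)$ give $k_j^\gamma\ge c_32^{jq}$ and $\log k_j=O(j)$. With \eqref{e:big}, this yields $k_j^\gamma f_{k_j}\ge c_2c_3\,j^\omega$, which proves (a).

\emph{Part (b).} Initially $g^{(1)}=\delta$ and $f_0=\delta^2/2$. If the first $l$ active batches have type $\{1\}$, the distance from $\theta_0$ becomes $((1+\eta)^l-1)\delta$. This is at least one for $l=\lceil\log(2/\delta)/\log(1+\eta)\rceil$. Hence
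\[
\PP(\tau<\infty)\ge12^{-l}\ge\tfrac1{12}(\delta/2)^{3/\eta}=\tfrac1{12}(f_0/2)^{3/(2\eta)},
\]
as claimed.\qed

\subsection{Proof of Theorem~\ref{t:cyclic}.}
Both $K$ and $A$ are Hermitian by construction. Hilbert's inequality gives $\|K-I\|=\|T-T^\top\|\le1/2$. Since $\|\Sigma\|\le1$,
\[
\|\Sigma T-T\|\le\frac1{2\pi}\Bigl(1+\sum_{l\ge2}\Bigl(\frac1{l-1}-\frac1l\Bigr)\Bigr)=\frac1\pi .
\]
It follows that
\[
\|A-I\|\le\tfrac18\bigl(\|\Sigma+\Sigma^\top\|+\|\Sigma T-(\Sigma T)^\top\|\bigr)\le\tfrac18\bigl(2+\tfrac12+\tfrac2\pi\bigr)<\tfrac12 .
\]
With respect to the real inner product, $\nabla F(Y)=AY$ and $JJ^\top=K$. We may therefore take $\lambda=1/2$, $c=1$, $L=B_3=B_4=3/2$ and $B_2=0$. Also $\|\theta_0\|\le3\delta$, so $D$ can be a ball of absolute radius. Finally $f_0=\frac12g_0^*A^{-1}g_0\le\delta^2$, and $R_0=2\sqrt{2f_0}\le3\delta$.

Let $\bar h_j$ be row $j$ of the surrogate at the moment when the batch $\{j\}$ is processed. That step changes the output by $-\eta\bar h_j$ times column $j$ of $K$. When row $l$ of the cache is refreshed, it therefore changes by
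\[
-\eta\sum_{l'\le l}K_{ll'}\bar h_{l'}=-\eta\bigl((I+\ii T)\bar h\bigr)_l .
\]
When the batch $\{j\}$ is processed, exactly the rows $l<j$ have been refreshed. The strictly lower triangular part of $A$ is $Z$. Hence
\[
\bar h=g_0-\eta Z(I+\ii T)\bar h=g_0+\frac\eta8\,\Sigma(I+T^2)\bar h .
\]
The matrix $\Sigma(I+T^2)$ is strictly lower triangular with nonnegative entries. So every $\bar h_j$ is real and at least $\delta/\sqrt n$.

Put $\mu=\lfloor\sqrt n\rfloor$. For $j>2\mu+1$,
\[
\bar h_j\ge\frac{\eta}{32\pi^2}\sum_{l,l'=1}^{\mu}\frac{\bar h_{j-1-l-l'}}{l\,l'} .
\]
Since $\sum_{l\le\mu}1/l\ge\frac12\log n$, the coefficients on the right sum to at least $\eta\log^2n/(128\pi^2)\ge2$. Induction on $a$ gives $\bar h_j\ge2^a\delta/\sqrt n$ whenever $j>a(2\mu+1)$. Because $K_{nn}=1$, the last parameter step of the epoch has length
\[
\eta\bar h_n\ge\frac{256\pi^2\,\delta}{\sqrt n\,\log^2n}\;2^{\lfloor(n-1)/(2\mu+1)\rfloor}.
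\]
This exceeds $2$ for all sufficiently large $n$. The two endpoints of that step cannot both lie in the unit ball $\Qi$.\qed

\begin{thebibliography}{99}
\bibitem{AL} J. An and J. Lu, Convergence of stochastic gradient descent under a local \L{}ojasiewicz condition for deep neural networks, arXiv:2304.09221, 2023.
\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, \emph{Math. Program.} 137 (2013), 91--129.
\bibitem{Cha} S. Chatterjee, Convergence of gradient descent for deep neural networks, arXiv:2203.16462, 2022.
\bibitem{specnet} Z. Chen, Y. Li and X. Cheng, SpecNet2: Orthogonalization-free spectral embedding by neural networks, \emph{Mathematical and Scientific Machine Learning}, 2022.
\bibitem{Dur} R. Durrett, \emph{Probability: Theory and Examples}, 5th ed., Cambridge University Press, 2019, Chapter 4.
\bibitem{FTS} C. Fan, C. Thrampoulidis and M. Schmidt, Fast convergence of random reshuffling under over-parameterization and the Polyak--\L{}ojasiewicz condition, arXiv:2304.00459, 2023.
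\bibitem{GPP} L. Galli, D. A. Parletta and A. Paudice, Taming the tails of stochastic gradient descent in the interpolation regime, arXiv:2611.24562, 2026.
\bibitem{MSVR} W. Jiang, S. Yang, Y. Wang, L. Zhang and Z. Li, Solving finite-sum coupled compositional optimization via multi-block-single-probe estimator, arXiv:2609.15723, 2026.
\bibitem{KK} S. Kassing and T. Kruse, Optimal asymptotic rates for (stochastic) gradient descent under the local PL-condition: A geometric approach, arXiv:2605.14663, 2026.
\bibitem{LMQ} X. Li, A. Milzarek and J. Qiu, Convergence of random reshuffling under the Kurdyka--\L{}ojasiewicz inequality, arXiv:2110.04926, 2021.
\bibitem{LW} Y. Li and R. Wu, A stochastic gradient algorithm for non-separable optimization with convergence guarantee, arXiv:2606.10383, 2026.
\bibitem{Men} D. Menchoff, Sur les s\'eries de fonctions orthogonales, \emph{Fund. Math.} 4 (1923), 82--105.
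\bibitem{MV} H. L. Montgomery and R. C. Vaughan, Hilbert's inequality, \emph{J. London Math. Soc.} (2) 8 (1974), 73--82.
\bibitem{OS} S. Oymak and M. Soltanolkotabi, Overparameterized nonlinear learning: Gradient descent takes the shortest path?, arXiv:1812.10004, 2018.
\bibitem{Rad} H. Rademacher, Einige S\"atze \"uber Reihen von allgemeinen Orthogonalfunktionen, \emph{Math. Ann.} 87 (1922), 112--138.
\bibitem{SH} R. Sun and M. Hong, Improved iteration complexity bounds of cyclic block coordinate descent for convex problems, arXiv:1512.04680, 2015.
\bibitem{VBS} S. Vaswani, F. Bach and M. Schmidt, Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron, \emph{AISTATS}, 2019.
\bibitem{WY} B. Wang and T. Yang, Finite-sum coupled compositional stochastic optimization: Theory and applications, arXiv:2202.12396, 2022.
\bibitem{WKAD} S. Weissmann, S. Klein, W. Azizian and L. D\"oring, Almost sure convergence rates of stochastic gradient methods under gradient domination, arXiv:2405.13592, 2024.
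\end{thebibliography}

\end{document}
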